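\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,bbm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\mc}{\mathcal}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\it #1:\ }}
{\hfill\rule{1.4ex}{1.4ex}\par\medskip}

\begin{document}
\title{A Short Achievability Proof of the Strong Converse Exponent for
Entanglement-Assisted Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li and Yao (IEEE Trans.\ Inf.\ Theory,
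2024), which expresses the strong converse exponent of entanglement-assisted
classical communication through the sandwiched R\'enyi information of the
channel. The proof covers every finite-dimensional channel and every positive
rate. As in the earlier proofs, the lower bound on the exponent is quoted from
Gupta and Wilde, and the task is to attain it. We do this without appealing to
any coding theorem, hypothesis-testing theorem, minimax theorem or permutation
symmetry. Time sharing reduces the problem to finding one good code whose size
is not prescribed. The spectral projections of a tilted state supply a test,
and a sequential decoder turns this test into a code at the cost of a
universal constant factor.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A noisy quantum channel can carry classical messages reliably only up to a
certain rate. When the two parties share unlimited entanglement, this rate is
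the maximal mutual information of the channel~\cite{BSST}. At higher rates the
probability of correct decoding vanishes exponentially in the number of channel
uses~\cite{BDHSW,BCR}. The slowest decay that codes can attain defines the
\emph{strong converse exponent}.

For classical channels this exponent was found by Arimoto~\cite{Arimoto} and by
Dueck and K\"orner~\cite{DK}, and for classical-quantum channels by Mosonyi and
Ogawa~\cite{MO}. In the entanglement-assisted setting, Gupta and
Wilde~\cite{GW} bounded it from below by means of the sandwiched R\'enyi
divergence~\cite{MDSFT,WWY}. Li and Yao~\cite{LY} then determined the exponent
by showing that this bound is achievable.

We know of two proofs of achievability. That of Li and Yao first obtains a bound
in terms of the log-Euclidean R\'enyi divergence, from the
Holevo--Schumacher--Westmoreland theorem and the strong converse of the quantum
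Stein lemma. It then passes to the sandwiched divergence through a second level
of blocking, a universal symmetric state and the additivity of the R\'enyi
mutual information. Sion's minimax theorem is applied four times. The later
proof of Oufkir and Berta~\cite{OB} is the closest to ours. It converts a
hypothesis test into a code by input flattening and the matrix Chernoff
inequality, and controls the loss by a de Finetti reduction. The performance of
the test is taken from the strong converse exponent of composite hypothesis
testing, which Hayashi and Tomamichel~\cite{HT} had derived from a universal
symmetric state and the G\"artner--Ellis theorem.

The proof given here needs none of these results. It has two steps. First, the
exponent is convex in the rate, by time sharing. A supporting line therefore
reduces the problem to making $M^\lambda P_s$ large for a fixed
$\lambda\in(0,1)$, where $M$ is the size of a code and $P_s$ is its success
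probability. We no longer have to reach a given rate, so no large deviation
analysis is needed. The input state may depend on $\lambda$, so no optimizations
have to be exchanged. Second, we bound the exponentiated R\'enyi information by
the expectation of one operator, and dominate a tensor power of this operator by
a weighted sum of polynomially many tests. Each test yields a code whose value
of $M^\lambda P_s$ is at least $1/16$ of the corresponding term of the sum. The
tools in this step are the pinching inequality and Brouwer's fixed point
theorem.

Several of our ingredients have precedents. The code is the position-based code
of Anshu, Jain and Warsi~\cite{AJW}. Oufkir and Berta~\cite{OB} decoded it
sequentially, with a constant loss, for channels with classical output, and
noted that their analysis does not extend to quantum outputs. We handle quantum
outputs by inserting a filter after each rejected position. Bounding the success
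probability of a sequential decoder by an averaged amplitude is an idea of
Giovannetti, Lloyd and Maccone~\cite{GLM} (see also~\cite{XW}). A correction
that makes an overlap proportional to the identity, as our filter does, is used
for channel simulation by Berta and Cheng~\cite[Section 2.2]{BC}. Our tilted
state solves a perturbed form of the fixed-point equation
in~\cite[Lemma 5]{HT}. Tilted states are also central to the recent strong
converse theorems of~\cite{CT,CHT}, where achievability is still obtained by
change of measure and universal pinching. Finally, operational proofs of
convexity are known for the classical exponent; see the discussion
in~\cite{JT}.

Section~\ref{sec:preliminaries} fixes the notation, and
Section~\ref{sec:problem} states the theorem. The two steps of the proof occupy
Sections~\ref{sec:intermediate} and~\ref{sec:final}.
Section~\ref{sec:discussion} contains closing comments.

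\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Notation and elementary facts}
All Hilbert spaces have finite dimension, and logarithms are to base $2$. For a
system $A$ we write $|A|$ for its dimension, $\mc{S}(A)$ for its set of states,
and $\pi_A=\1_A/|A|$. Identity factors in tensor products are often omitted. A
\emph{test} is an operator $T$ with $0\leq T\leq\1$. If $Z$ acts on $CB$ and
$\ket{\phi}$ is a vector of $C$, then $\bra{\phi}Z\ket{\phi}$ is understood as
an operator on $B$.

Let $v(Z)$ be the number of distinct eigenvalues of a Hermitian operator $Z$. An
eigenvalue of $Z^{\ox n}$ is determined by how often each eigenvalue of $Z$
occurs in it as a factor. Hence, in dimension at most $d$,
\begin{equation}
\label{eq:count}
v(Z^{\ox n})\leq(n+1)^d .
\end{equation}
For projections $\Pi_1,\ldots,\Pi_k$ that sum to $\1$ and for $X\geq0$, we have
the pinching inequality~\cite{Hayashi}
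\begin{equation}
\label{eq:pinching}
X\leq k\sum_{i=1}^k\Pi_iX\Pi_i ,
\end{equation}
because $\|\sum_iX^{1/2}\Pi_iu\|^2\leq k\sum_i\|X^{1/2}\Pi_iu\|^2$ for every
vector $u$. We also use Brouwer's theorem: a continuous map from a nonempty
compact convex subset of a finite-dimensional real vector space into itself has
a fixed point.

\subsection{Sandwiched R\'enyi information}
Let $\alpha>1$ and $\lambda=(\alpha-1)/\alpha\in(0,1)$. For a state $\rho$ and
an operator $\omega\geq0$ whose support contains that of $\rho$, the sandwiched
R\'enyi divergence~\cite{MDSFT,WWY} is
\begin{equation}
\label{eq:divergence}
D^*_\alpha(\rho\|\omega):=\frac{1}{\alpha-1}\log
\tr\big(\omega^{-\lambda/2}\rho\,\omega^{-\lambda/2}\big)^\alpha ,
\end{equation}
with powers taken on the support. It is $+\infty$ if the support condition
fails. Note that $D^*_\alpha(\rho\|c\,\omega)=D^*_\alpha(\rho\|\omega)-\log c$
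for $c>0$. For a state $\rho_{AB}$ and a channel $\mc{N}=\mc{N}_{A'\to B}$, put
\begin{equation}
I^*_\alpha(A:B)_\rho:=\min_{\sigma_B\in\mc{S}(B)}
D^*_\alpha(\rho_{AB}\|\rho_A\ox\sigma_B),
\qquad
I^*_\alpha(\mc{N}):=\max_{\psi_{AA'}}I^*_\alpha(A:B)_{\mc{N}(\psi_{AA'})},
\end{equation}
where $\psi_{AA'}$ ranges over pure states with $|A|=|A'|$. We record the
standard dimension bound
\begin{equation}
\label{eq:dimension}
I^*_\alpha(\mc{N})\leq2\log|B| .
\end{equation}
It holds because $\rho_{AB}\leq|B|^2\rho_A\ox\pi_B$, and because
$\rho\leq c\,\omega$ implies $D^*_\alpha(\rho\|\omega)\leq\log c$~\cite{MDSFT}.
It will be needed only for the endpoint $\alpha\to1$.

\section{Problem and Result}
\label{sec:problem}
\subsection{Entanglement-assisted codes}
A code $\mc{C}$ of size $|\mc{C}|=M\geq1$ for $\mc{N}_{A'\to B}$ has three
parts: a state $\varphi_{\tilde A\tilde B}$ shared by Alice and Bob, encoding
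channels $\mc{E}^m_{\tilde A\to A'}$ for $m=1,\ldots,M$, and a measurement
$\{\Lambda_m\}_{m=1}^M$ on $B\tilde B$. Its success probability is
\begin{equation}
P_s(\mc{N},\mc{C}):=\frac1M\sum_{m=1}^M
\tr\big[\Lambda_m\,\mc{N}\circ\mc{E}^m(\varphi_{\tilde A\tilde B})\big].
\end{equation}
When constructing a code it suffices to give $\Lambda_m\geq0$ with
$\sum_m\Lambda_m\leq\1$, since adding the remainder to $\Lambda_1$ cannot lower
$P_s$. If two codes are run independently on two channels, their sizes multiply
and so do their success probabilities.

For $R\geq0$, the strong converse exponent is
\begin{equation}
\label{eq:def-sc}
sc(\mc{N},R):=\inf\Big\{-\liminf_{n\to\infty}\frac1n\log
P_s(\mc{N}^{\ox n},\mc{C}_n)~\Big|~
\liminf_{n\to\infty}\frac1n\log|\mc{C}_n|\geq R\Big\},
\end{equation}
where the infimum runs over sequences of codes $\mc{C}_n$ for $\mc{N}^{\ox n}$.

\subsection{Main result}
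\begin{theorem}[Li and Yao~\cite{LY}]
\label{thm:main}
For every channel $\mc{N}_{A'\to B}$ between finite-dimensional systems and
every $R>0$,
\begin{equation}
\label{eq:main}
sc(\mc{N},R)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}
\big(R-I^*_\alpha(\mc{N})\big).
\end{equation}
\end{theorem}

The inequality ``$\geq$'' in Eq.~\eqref{eq:main}, under the same assumptions, is
the earlier result of Gupta and Wilde~\cite{GW}. We quote it, as do~\cite{LY}
and~\cite{OB}. The inequality ``$\leq$'' is the contribution of~\cite{LY}. It is
proved in full in the next two sections, with no use of~\cite{GW}.

\section{An Upper Bound via the Weighted Success Probability}
\label{sec:intermediate}
We begin by removing the rate constraint from the problem. The size of a code
will instead enter as a weight.

\begin{definition}
For $\lambda\in[0,1)$, let
\begin{equation}
G_\lambda(\mc{N}):=\sup_{\mc{C}}|\mc{C}|^\lambda P_s(\mc{N},\mc{C}),
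\qquad
g_\lambda(\mc{N}):=\sup_{n\geq1}\frac1n\log G_\lambda(\mc{N}^{\ox n}),
\end{equation}
where the first supremum runs over codes of all sizes.
\end{definition}

A code with one message shows that $G_\lambda(\mc{N})\geq1$. Also,
$g_0(\mc{N})=0$.

\begin{proposition}
\label{prop:reduction}
For every channel $\mc{N}$ and every $R>0$,
\begin{equation}
sc(\mc{N},R)\leq\sup_{0\leq\lambda<1}\big\{\lambda R-g_\lambda(\mc{N})\big\}.
\end{equation}
\end{proposition}

\begin{pf}
The function $f(r):=sc(\mc{N},r)$ on $[0,\infty)$ has three properties.
\begin{enumerate}[(i)]
\item $0\leq f(r)\leq r$. Indeed, Bob can guess one of $\lceil2^{nr}\rceil$
messages at random.
\item $f$ is convex. Take sequences $\{\mc{C}_n\}$ and $\{\mc{C}'_n\}$ that are
admissible in Eq.~\eqref{eq:def-sc} at rates $r$ and $r'$, with exponents $E$
and $E'$. For $\theta\in(0,1)$, run $\mc{C}_{\lfloor\theta n\rfloor}$ and
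$\mc{C}'_{n-\lfloor\theta n\rfloor}$ side by side. The resulting sequence has
rate at least $\theta r+(1-\theta)r'$ and exponent at most
$\theta E+(1-\theta)E'$.
\item Every code $\mc{C}$ for $\mc{N}^{\ox n}$ satisfies
$f(\frac1n\log|\mc{C}|)\leq-\frac1n\log P_s(\mc{N}^{\ox n},\mc{C})$. To see
this, run $\lfloor k/n\rfloor$ copies of $\mc{C}$ on $k$ channel uses, ignore
the remaining uses, and let $k\to\infty$.
\end{enumerate}
Since $f$ is finite and convex and $R>0$, it has a supporting line at $R$. That
is, for some real $\kappa$,
\begin{equation}
\label{eq:line}
f(r)\geq f(R)+\kappa(r-R)\qquad\text{for all }r\geq0 .
\end{equation}
In view of (i), setting $r=0$ gives $\kappa\geq0$, and letting $r\to\infty$
gives $\kappa\leq1$.

Let $\lambda\in[0,1)$ with $\lambda\leq\kappa$. Given a code $\mc{C}$ for
$\mc{N}^{\ox n}$, put $r=\frac1n\log|\mc{C}|\geq0$. Then Eq.~\eqref{eq:line} and
(iii) yield
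\begin{equation}
f(R)\leq\kappa R-\lambda r+f(r)
\leq\kappa R-\frac1n\log\big(|\mc{C}|^\lambda P_s(\mc{N}^{\ox n},\mc{C})\big).
\end{equation}
Optimizing over $\mc{C}$ and $n$, we get $f(R)\leq\kappa R-g_\lambda(\mc{N})$.
It remains to take $\lambda=\kappa$ if $\kappa<1$, and to let $\lambda\to1$ if
$\kappa=1$.
\end{pf}

\section{Attaining the Strong Converse Exponent}
\label{sec:final}
We now bound the weighted success probability from below. Together with
Proposition~\ref{prop:reduction}, the following estimate will give
Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:weighted}
Let $\mc{N}_{A'\to B}$ be a channel, $d=|A'||B|$, $\alpha>1$ and
$\lambda=(\alpha-1)/\alpha$. For every $n\geq1$,
\begin{equation}
\label{eq:weighted}
G_\lambda(\mc{N}^{\ox n})\geq
\frac{2^{\,n\lambda I^*_\alpha(\mc{N})}}{16\,\mathrm{e}\,(n+1)^{5d}} .
\end{equation}
In particular, $g_\lambda(\mc{N})\geq\lambda I^*_\alpha(\mc{N})$.
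\end{theorem}

The proof rests on two lemmas about a single channel use. The first converts a
test into a code.

\begin{lemma}
\label{lem:code}
Let $\rho_{AB}=\mc{N}_{A'\to B}(\psi_{AA'})$ with $\psi_{AA'}$ pure. Let $\mu>0$,
and let $T$ be a test on $AB$ such that $\tr_A[\rho_AT]\leq\mu\1_B$. Then, for
every $\lambda\in(0,1)$,
\begin{equation}
\label{eq:code}
\tr[\rho_{AB}T]\leq16\,\mu^\lambda\,G_\lambda(\mc{N}).
\end{equation}
\end{lemma}

\begin{pf}
If $\mu>1/2$, the right-hand side exceeds $1$ and there is nothing to prove. So
let $\mu\leq1/2$. It suffices to construct a code of size $M=\lceil1/\mu\rceil$
with success probability at least $\frac1{16}\tr[\rho_{AB}T]$.

The operator $S:=\tr_A[\rho_AT]=\bra{\psi}T\ket{\psi}$ on $B$ satisfies
$0\leq S\leq\mu\1$. Hence the filter $(1-\mu)(\1-S)^{-1}$ is a contraction on
$B$. Define the operator
\begin{equation}
K:=(1-\mu)(\1-S)^{-1}(\1-T)
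\end{equation}
on $AB$. It satisfies
\begin{equation}
\label{eq:K}
K^\dagger K\leq(\1-T)^2\leq\1-T,
\qquad
\bra{\psi}K\ket{\psi}=(1-\mu)\1_B .
\end{equation}

Alice and Bob share $M$ copies $\psi_{A_1A'_1},\ldots,\psi_{A_MA'_M}$, with Bob
holding $A_1,\ldots,A_M$. To send $m$, Alice feeds $A'_m$ into the channel.
Bob's state is then $\rho_{A_mB}\ox\bigotimes_{k\neq m}\rho_{A_k}$. Write $T_k$
and $K_k$ for $T$ and $K$ acting on $A_kB$. Bob examines the positions in order,
with the decoding operators
\begin{equation}
\Lambda_m:=L_m^\dagger T_mL_m,
\qquad\text{where}\quad L_1:=\1,\quad L_{m+1}:=K_mL_m .
\end{equation}
The first relation in Eq.~\eqref{eq:K} gives
$\Lambda_m\leq L_m^\dagger L_m-L_{m+1}^\dagger L_{m+1}$. These bounds telescope
to $\sum_m\Lambda_m\leq\1$, so we have a code.

Fix $m$, and let $\ket{\Phi}:=\bigotimes_{k<m}\ket{\psi}_{A_kA'_k}$, which
purifies the earlier positions. In the product $L_m=K_{m-1}\cdots K_1$, only the
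factor $K_k$ acts on the $k$th pair. The second relation in Eq.~\eqref{eq:K}
therefore gives
\begin{equation}
\bra{\Phi}L_m\ket{\Phi}=\big(\bra{\psi}K\ket{\psi}\big)^{m-1}
=(1-\mu)^{m-1}\1_B .
\end{equation}
Since $T_m\geq0$ acts trivially on the earlier pairs, we have
$T_m\geq\ket{\Phi}\bra{\Phi}\ox T_m$. So the message $m$ is decoded correctly
with probability at least
\begin{align}
\tr\big[\rho_{A_mB}\bra{\Phi}L_m^\dagger T_mL_m\ket{\Phi}\big]
&\geq\tr\big[\rho_{A_mB}\bra{\Phi}L_m^\dagger\ket{\Phi}\,T_m\,
\bra{\Phi}L_m\ket{\Phi}\big]\nonumber\\
&=(1-\mu)^{2(m-1)}\tr[\rho_{AB}T]. \label{eq:message}
\end{align}
Finally, $m-1\leq1/\mu$, and $1-\mu\geq4^{-\mu}$ on $[0,1/2]$ by convexity of
$4^{-\mu}$. Thus $(1-\mu)^{2(m-1)}\geq1/16$.
\end{pf}

The second lemma passes from tests to the operators that arise from the
sandwiched divergence.

\begin{lemma}
\label{lem:spectral}
Let $\rho_{AB}=\mc{N}_{A'\to B}(\psi_{AA'})$ with $\psi_{AA'}$ pure and $\rho_A$
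invertible. Let $\tau_{AB}$ be a state, and let $\sigma_B$ be an invertible
operator with $\sigma_B\geq\tau_B$. For $\lambda\in(0,1)$, set
\begin{equation}
\label{eq:X}
X:=(\rho_A\ox\sigma_B)^{-\lambda/2}\,\tau_{AB}^\lambda\,
(\rho_A\ox\sigma_B)^{-\lambda/2}.
\end{equation}
Then
\begin{equation}
\tr[\rho_{AB}X]\leq16\,v(\rho_A)^2\,v(\sigma_B)^2\,v(\tau_{AB})\,
G_\lambda(\mc{N}).
\end{equation}
\end{lemma}

\begin{pf}
Take the spectral decompositions $\rho_A=\sum_aaP_a$, $\sigma_B=\sum_bbQ_b$ and
$\tau_{AB}=\sum_ttW_t$, indexed by the distinct positive eigenvalues. Consider
the tests
\begin{equation}
T_{abt}:=(P_a\ox Q_b)\,W_t\,(P_a\ox Q_b).
\end{equation}
From $W_t\leq\tau_{AB}/t$ we get
$\tr_A[P_aW_tP_a]\leq\tr_AW_t\leq\tau_B/t\leq\sigma_B/t$. Consequently,
\begin{equation}
\label{eq:marginal}
\tr_A[\rho_AT_{abt}]=a\,Q_b\tr_A[P_aW_tP_a]\,Q_b
\leq\frac at\,Q_b\sigma_BQ_b\leq\frac{ab}{t}\,\1_B .
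\end{equation}
Lemma~\ref{lem:code} with $\mu=ab/t$ now gives
\begin{equation}
\label{eq:term}
\Big(\frac{t}{ab}\Big)^\lambda\tr[\rho_{AB}T_{abt}]\leq16\,G_\lambda(\mc{N}).
\end{equation}
On the other hand, Eq.~\eqref{eq:pinching} for the projections $P_a\ox Q_b$
reads
\begin{equation}
X\leq v(\rho_A)v(\sigma_B)\sum_{a,b}(P_a\ox Q_b)X(P_a\ox Q_b)
=v(\rho_A)v(\sigma_B)\sum_{a,b,t}\Big(\frac{t}{ab}\Big)^\lambda T_{abt}.
\end{equation}
Take the expectation in $\rho_{AB}$ and apply Eq.~\eqref{eq:term} to each term.
There are at most $v(\rho_A)v(\sigma_B)v(\tau_{AB})$ terms, and the claim
follows.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:weighted}]
Fix $n$ and a pure state $\psi_{AA'}$ with $|A|=|A'|$, and let
$\rho_{AB}=\mc{N}(\psi_{AA'})$. Restrict $A$ to the support of $\rho_A$, which
does not change $I^*_\alpha(A:B)_\rho$. To each $\eta\in\mc{S}(B)$ associate
\begin{equation}
\sigma_B:=\eta+\frac{\pi_B}{n},\qquad
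Y:=(\rho_A\ox\sigma_B)^{-\lambda/2}\rho_{AB}(\rho_A\ox\sigma_B)^{-\lambda/2},
\qquad
\tau_{AB}:=\frac{Y^\alpha}{\tr Y^\alpha}.
\end{equation}
Since $\sigma_B$ is positive definite and $Y\neq0$, the map
$\eta\mapsto\tau_B$ is continuous from $\mc{S}(B)$ to itself. By Brouwer's
theorem we can choose $\eta$ so that $\tau_B=\eta$. Then
$\tau_B\leq\sigma_B$.

Let $X$ be given by Eq.~\eqref{eq:X} for this choice. Using
$1+\alpha\lambda=\alpha$ and Eq.~\eqref{eq:divergence}, we find
\begin{equation}
\label{eq:value}
\tr[\rho_{AB}X]=\tr[Y\tau_{AB}^\lambda]=(\tr Y^\alpha)^{1/\alpha}
=2^{\lambda D^*_\alpha(\rho_{AB}\|\rho_A\ox\sigma_B)}
\geq\Big(1+\frac1n\Big)^{-\lambda}2^{\lambda I^*_\alpha(A:B)_\rho},
\end{equation}
where the inequality holds because $\sigma_B/(1+1/n)$ is a state.

As $\tau_B^{\ox n}\leq\sigma_B^{\ox n}$, Lemma~\ref{lem:spectral} applies to
$\mc{N}^{\ox n}$, $\psi^{\ox n}$, $\tau_{AB}^{\ox n}$ and $\sigma_B^{\ox n}$.
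The operator in Eq.~\eqref{eq:X} becomes $X^{\ox n}$. With
Eqs.~\eqref{eq:value} and~\eqref{eq:count} we obtain
\begin{equation}
\frac{1}{\mathrm{e}}\,2^{\,n\lambda I^*_\alpha(A:B)_\rho}
\leq\tr\big[\rho_{AB}^{\ox n}X^{\ox n}\big]
\leq16\,(n+1)^{5d}\,G_\lambda(\mc{N}^{\ox n}).
\end{equation}
Maximizing over $\psi_{AA'}$ proves Eq.~\eqref{eq:weighted}. The bound on
$g_\lambda(\mc{N})$ follows by letting $n\to\infty$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:reduction}, Theorem~\ref{thm:weighted} and
$g_0(\mc{N})=0$ give
\begin{equation}
sc(\mc{N},R)\leq\max\Big\{0,\ \sup_{\alpha>1}\frac{\alpha-1}{\alpha}
\big(R-I^*_\alpha(\mc{N})\big)\Big\}.
\end{equation}
The supremum is nonnegative, as one sees from Eq.~\eqref{eq:dimension} by
letting $\alpha\to1$. This proves ``$\leq$'' in Eq.~\eqref{eq:main}, and the
bound of Gupta and Wilde~\cite{GW} gives equality.
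\end{pf}

\section{Conclusion and Discussion}
\label{sec:discussion}
We have attained the Gupta--Wilde bound, for all finite-dimensional channels and
all positive rates, from a supporting line, a sequential decoder and one
application of the pinching inequality. No universal state is needed because
the inequality $\tau_B\leq\sigma_B$ passes to tensor powers. It yields the
operator bound of Eq.~\eqref{eq:marginal}, which controls each test on all
states of Bob's output at once. The exponents for feedback-assisted
communication and for quantum communication follow from
Theorem~\ref{thm:main} and the results of~\cite{CMW,LM}, exactly as
in~\cite{LY}.

The decoder also has a consequence for a single channel use. For an integer
$M\geq2$, the meta-converse success probability considered in~\cite{OB} is the
maximum of $\tr[\rho_{AB}T]$ over the pairs $(\psi,T)$ allowed in
Lemma~\ref{lem:code} with $\mu=1/M$. Averaging Eq.~\eqref{eq:message} over $m$
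shows that an entanglement-assisted code of size $M$ attains at least the
fraction
\begin{equation}
\frac1M\sum_{m=1}^M\Big(1-\frac1M\Big)^{2(m-1)}
=\frac{1-(1-1/M)^{2M}}{2-1/M}\geq\frac{1-\mathrm{e}^{-2}}{2}
\end{equation}
of this value. For general channels, the ratio obtained in~\cite{OB} depends on
the dimensions. For channels with classical output, their ratio
$1-\mathrm{e}^{-1}$ is better than ours, and we do not know whether it holds for
all channels.

\end{document}
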